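# Finding the min length directed cycle in a graph with few disjoint negative cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the minimum length directed cycle problem when negative length cycles are allowed. Suppose that a network has $n$ nodes, $m$ arcs and $k$ negative cycles, at most $\nu$ of which are pairwise node-disjoint. For real arc lengths, we give a deterministic algorithm that lists all negative cycles and finds a minimum length cycle in $O(nm+k(k+1)^{\nu}(nm)^{\nu+2})$ time. For fixed $\nu$, this is polynomial in $n$ and $k$. Without a bound on $\nu$, it is known that the negative cycles cannot be listed in such time unless P = NP.

For integer lengths of absolute value at most $C$, we also give a randomized algorithm with running time $(k+1)\Phi\,(nC)^{O(1)}$, where $\Phi\le(k+1)^\nu$ is the number of sets of pairwise node-disjoint negative cycles. Under the Exponential Time Hypothesis, the exponent of $n+k$ in the time to find a minimum length cycle must grow linearly with $\nu$. Under the randomized Strong Exponential Time Hypothesis, the factor $\Phi$ in the time to list the negative cycles cannot be replaced by $\Phi^{1-\varepsilon}$.

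## 1 Introduction.

We consider the Minimum Length Directed Cycle (MLDC) problem in a graph $G=(V,A)$ with $n$ nodes, $m$ arcs and arc lengths of either sign. All paths and cycles in this paper are directed and simple. Orlin and Sedeño-Noda [12] solved the MLDC problem in $O(nm)$ time when $G$ has no negative length cycle. Without that assumption the problem is NP-hard, since it includes the Hamiltonian cycle problem. We ask how far the assumption can be relaxed.

Two measures of its violation are the number $k$ of negative cycles and the largest number $\nu$ of pairwise node-disjoint negative cycles. The case $\nu=1$ is easy. A family of node-disjoint cycles of least total length can be found by solving an assignment problem, and its one negative member is an MLDC.

The case $\nu\le2$ is NP-hard. Fortune, Hopcroft and Wyllie [6] proved that it is NP-complete to decide whether a directed graph has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. Give its arcs length 0, and add arcs $(t_1,s_2)$ and $(t_2,s_1)$ of length $-1$. The two paths exist exactly when some cycle has length $-2$. Of course, this network may have exponentially many negative cycles.

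If $k$ is moderate, one would like to list the negative cycles and select the best. Yamada and Kinoshita [16] gave a listing algorithm without a polynomial time bound. Khachiyan et al. [9] proved that no listing algorithm runs in time polynomial in the input size and $k$ unless P = NP.

The closest positive result that we know is due to Király [10]. He assumes that every negative cycle has two arcs, so that the negative cycles form a forest. He computes all shortest paths in time that is exponential only in the number of trees of this forest. His setting allows a large $\nu$, but it excludes longer negative cycles. Bérczi et al. [4] study the different problem of deleting few arcs so as to destroy all negative cycles.

These results leave a question that we have not seen asked. *If $\nu$ is bounded, can the MLDC be found, and the negative cycles listed, in time polynomial in $n$ and $k$?*

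We show that the answer is yes. Call a set of pairwise node-disjoint negative cycles a *packing*. Let $\Phi$ be the number of packings, including the empty one, so that $\Phi\le(k+1)^\nu$. For real lengths, our algorithm runs in $O(nm+k\Phi(nm)^{\nu+2})$ time. It is deterministic, it only adds and compares lengths, and it needs neither $k$ nor $\nu$ in advance. For integer lengths of absolute value at most $C$, a randomized version runs in $(k+1)\Phi(nC)^{O(1)}$ time.

The main step is a property of shortest simple paths. For each such path, there is a single packing whose cycles tell us enough about the path to eliminate *every* negative cycle of the network. We delete some cycles of the packing, and in each of the others we fix one subpath and one further arc. The resulting network contains the path and has no negative cycle.

We also prove two conditional lower bounds, both for integer lengths of absolute value $O(n)$. Under the Exponential Time Hypothesis (ETH), there is a $\delta>0$ such that, for every sufficiently large fixed $\nu$, the MLDC cannot be found in $O((n+k)^{\delta\nu})$ time. Thus our exponent is optimal up to a constant factor. Under the randomized Strong Exponential Time Hypothesis (SETH), the negative cycles cannot be listed in $\Phi^{1-\varepsilon}(n+k)^{O(1)}$ time for any $\varepsilon>0$. On such instances our randomized algorithm takes $\Phi\,(n+k)^{O(1)}$ time.

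The remaining sections are arranged as follows. Section 2 describes how negative cycles can meet a shortest path. Section 3 gives the algorithms, their pseudo-code and an example. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Shortest paths among negative cycles: initial results.

Let $V=\{1,\dots,n\}$. We assume that $G$ has a cycle, and that it has no loops or parallel arcs. Arc $(i,j)$ has length $c_{ij}$, and $c(W)$ denotes the length of a path, walk or cycle $W$. The part of $W$ from node $i$ to node $j$ is $W[i,j]$.

A bound on $\nu$ does not give a small set of nodes meeting all negative cycles. To see this, draw a grid on an annulus, with circular rows $0,\dots,h$ and $2h$ radial columns. Direct the rows clockwise, and direct the columns alternately inward and outward. Give length $-1$ to the arcs of the outer row 0, and length 0 to all other arcs. Every cycle goes around the annulus. Of two disjoint cycles, the inner one misses row 0, and so $\nu=1$. Yet deleting $h-1$ nodes leaves intact an inner row, an outward column and the next inward column. These yield a negative cycle. We therefore work with a shortest path rather than with a hitting set.

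An *$s$–$t$ network* is a subgraph $H$ of $G$ with distinct nodes $s$ and $t$, such that no arc of $H$ enters $s$ or leaves $t$. We let $d(H)$ be the minimum length of a path from $s$ to $t$ in $H$, with $d(H)=\infty$ if there is none.

In the rest of this section, $P$ is a shortest $s$–$t$ path in $H$. Let $\pi_0$ be a maximal packing among the negative cycles of $H$ that avoid $P$. Let $H'$ be obtained from $H$ by deleting the nodes of $\pi_0$. Then every negative cycle of $H'$ meets $P$.

For nodes of $P$, we write $i<j$ if $i$ precedes $j$, and we define the potential $p(i)=c(P[s,i])$. An *ear* is a walk $E$ in $H'$ with at least one arc, from a node $u$ of $P$ to a node $w$ of $P$, whose interior nodes are distinct and lie outside $P$. Its reduced length is
$$c^p(E)=c(E)+p(u)-p(w).$$
The ear is *bad* if $c^p(E)<0$.

**LEMMA 2.1.** *If $E$ is a bad ear from $u$ to $w$, then $w\le u$, and $E$ together with $P[w,u]$ is a negative cycle. Moreover, every negative cycle of $H'$ contains a bad ear.*

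*Proof.* If $u<w$, then replacing $P[u,w]$ by $E$ gives an $s$–$t$ path of length $c(P)+c^p(E)<c(P)$, which is impossible. Thus $w\le u$, and $E$ and $P[w,u]$ form a cycle of length $c^p(E)$.

A negative cycle of $H'$ meets $P$. Cutting it at its nodes on $P$ divides it into ears. The potentials cancel, so the reduced lengths of these ears sum to the length of the cycle. One of them is therefore bad. ∎

For a bad ear $E$ from $u$ to $w$, we denote the cycle of Lemma 2.1 by $W(E)$. We call the set of nodes of $P[w,u]$ the *span* of $E$, and write it as $[w,u]$. It may be a single node. It contains neither $s$ nor $t$, since $E$ enters $w$ and leaves $u$. By "a span" we mean the span of some bad ear.

**LEMMA 2.2.** *Let $E_1$ and $E_2$ be bad ears with spans $[w_1,u_1]$ and $[w_2,u_2]$, where $u_1<w_2$. If $E_1$ and $E_2$ have a common node, then $[w_1,u_2]$ is a span.*

*Proof.* A common node is interior to both ears. Exchanging their final parts at this node gives a walk from $u_1$ to $w_2$ and a walk from $u_2$ to $w_1$. The reduced lengths of these walks sum to $c^p(E_1)+c^p(E_2)<0$.

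The interior nodes of both walks lie outside $P$, where $H'$ has no negative cycle. Removing cycles from their interiors therefore turns them into ears without increasing their lengths. One of these two ears is bad. By Lemma 2.1 it is not the ear from $u_1$ to $w_2$. Hence it is the ear from $u_2$ to $w_1$. ∎

**LEMMA 2.3.** *There are bad ears $E_1,\dots,E_q$, with $q\ge0$ and with spans $I_1,\dots,I_q$, such that:*

*(a) the cycles $W(E_1),\dots,W(E_q)$ together with $\pi_0$ form a packing;*

*(b) every bad ear either starts at a node of some $I_j$, or ends at a node of some $I_j$ other than the first node of $I_j$.*

*Proof.* Choose the spans one at a time. Let $I_j$ be maximal under inclusion among the spans disjoint from $I_1,\dots,I_{j-1}$, and stop when there is no such span. Let $E_j$ be any bad ear with span $I_j$. This choice has the following property.

(∗) Every span $I$ meets some $I_j$. If $j$ is the least such index, then $I$ does not properly contain $I_j$.

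The second statement holds because $I$ was available when $I_j$ was chosen.

Suppose that $E_i$ and $E_j$ have a common node, where $i\ne j$. By Lemma 2.2, the smallest interval $I$ of $P$ containing $I_i$ and $I_j$ is a span. The chosen spans are disjoint, so any of them that meets $I$ is $I_i$, is $I_j$, or lies between the two. Thus $I$ properly contains every chosen span that it meets, contrary to (∗).

It follows that the cycles $W(E_j)$ are pairwise disjoint. They lie in $H'$, and so they avoid $\pi_0$. This proves (a).

Now take a bad ear from $u'$ to $w'$. Let $I_j=[w,u]$ be the chosen span of least index that meets $[w',u']$. If $u'\in I_j$, then (b) holds. Otherwise $u'>u$ and $w'\le u$. By (∗), $w'>w$, and again (b) holds. ∎

## 3 Solving shortest path problems without negative cycles to determine the MLDC.

We first compute $d(H)$, assuming that we have a list of the packings of $H$. We then arrange the search for negative cycles so that this list is always available.

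To *fix* an arc $(i,j)$ is to delete every other arc that leaves $i$ or enters $j$. A *pattern* consists of a packing $\pi$ of $H$ and, for each $W\in\pi$, one of the following instructions.

1. Delete the nodes of $W$.
2. For a specified node $w$ of $W$ and a specified arc $(u,v)$ of $H$ with $u$ on $W$, fix $(u,v)$ and all arcs of the path $W[w,u]$. This path has no arcs if $w=u$.

Carrying out the instructions of a pattern $\sigma$ gives a subgraph $H_\sigma$ of $H$. The procedure in Figure 1 tries every pattern. It relies on the Bellman–Ford algorithm, which either detects a negative cycle or computes shortest path lengths in $O(nm)$ time (see [1]).

```
Procedure Shortest-Path(H)
  best = +∞;
  for each pattern σ of H do
    if H_σ has no negative cycle then best = min{best, d(H_σ)};
  return best;
```
*Figure 1. The procedure for computing d(H) from the packings of H.*

**THEOREM 3.1.** *For every shortest $s$–$t$ path $P$ in an $s$–$t$ network $H$, there is a pattern $\sigma$ such that $H_\sigma$ contains $P$ and has no negative cycle. Given the packings of $H$, Shortest-Path$(H)$ returns $d(H)$ in $O(\Phi(nm)^{\nu+1})$ time.*

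*Proof.* Take the packing of Lemma 2.3, and delete the cycles of $\pi_0$. For each span $I_j=[w,u]$, fix the arcs of $P[w,u]$ and the arc of $P$ that leaves $u$. Since $P[w,u]$ is a subpath of $W(E_j)$, these instructions form a pattern $\sigma$. The deleted nodes lie outside $P$, and the fixed arcs belong to $P$. Thus $H_\sigma$ is a subgraph of $H'$ containing $P$.

A bad ear contains no arc of $P$. If it starts at a node of $I_j$, then its first arc was deleted, because the arc of $P$ leaving that node was fixed. If it ends at a node of $I_j$ other than the first, then its last arc was deleted, because the arc of $P$ entering that node was fixed. By Lemma 2.3(b), no bad ear survives. By Lemma 2.1, $H_\sigma$ has no negative cycle.

Hence the procedure returns at most $d(H)$. It cannot return less, since every $H_\sigma$ is a subgraph of $H$.

A cycle of $H$ has at most $n-2$ nodes, so it admits at most $1+(n-2)m\le nm$ instructions. There are therefore at most $\Phi(nm)^\nu$ patterns, and each takes $O(nm)$ time. ∎

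We list the negative cycles by backtracking with an exact extension test, in the manner of Lawler [11] and Read and Tarjan [14]. Let $G_v$ be the subgraph induced by $\{1,\dots,v\}$. Phase $v$ lists the negative cycles of $G_v$ that contain $v$.

Let $R$ be a path in $G_v$ from $v$ to a node $j\ne v$. We obtain $H(R)$ from $G_v$ by deleting the interior nodes of $R$, the arcs entering $j$, and the arcs leaving $v$. This is a $j$–$v$ network. The path $R$ extends to a negative cycle of $G_v$ if and only if $c(R)+d(H(R))<0$. Figures 2 and 3 give the algorithm.

```
Procedure Extend(v, R)
  let i be the last node of R;
  for each arc (i, j) of G_v do
    let R' be R followed by (i, j);
    if j = v and c(R') < 0 then
      report the cycle R';
      for each π in Packings that avoids R' do
        add π ∪ {R'} to Packings;
    if j is not on R and c(R') + Shortest-Path(H(R')) < 0 then
      Extend(v, R');
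```
*Figure 2. The procedure for listing the negative cycles of G_v that begin with R.*

```
Algorithm General-MLDC
  if G has no negative cycle then
    return the cycle found by the algorithm of [12];
  Packings = {∅};
  for v = 1 to n do Extend(v, the path consisting of node v);
  return a reported cycle of least length;
```
*Figure 3. The algorithm for the MLDC with arbitrary lengths.*

**THEOREM 3.2.** *For real arc lengths, General-MLDC reports each negative cycle once and returns an MLDC in $O(nm+k\Phi(nm)^{\nu+2})$ time.*

*Proof.* If $k=0$, this is the result of [12]. Suppose that $k\ge1$. The update in Figure 2 keeps *Packings* equal to the set of all packings of the cycles reported so far.

Assume inductively that all negative cycles of $G_{v-1}$ are reported before phase $v$. The cycles of $H(R')$ are exactly the cycles of $G_{v-1}$ that avoid $R'$. We can therefore obtain the packings of $H(R')$ by scanning *Packings* in $O(\Phi n)$ time. By Theorem 3.1, every extension test in phase $v$ is correct. Thus the phase reports each negative cycle of $G_v$ through $v$ exactly once. Since $k\ge1$, an MLDC is among the reported cycles.

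The $n$ initial calls of Extend scan at most $m$ arcs in total. Every other call is made for an initial part of a negative cycle. The initial parts of one cycle end at distinct nodes, so their calls scan at most $m$ arcs. Hence there are at most $(k+1)m$ calls of Shortest-Path, each taking $O(\Phi(nm)^{\nu+1})$ time. Updating *Packings* takes $O(k\Phi n)$ time in total. ∎

Once the packings are known, one further call of Shortest-Path gives the length of a shortest simple path between any two given nodes.

**3.1 Small integer lengths.** For integer lengths, we can replace the $(nm)^\nu$ patterns of each packing by one determinant. We combine the classical expansion of a determinant over cycle covers with inclusion–exclusion. Cancellation of unwanted covers is a familiar device, used for example by Björklund, Husfeldt and Kaski [5] to find shortest even cycles.

Let $H$ be an $s$–$t$ network. Introduce a variable $z$, and a variable $x_{ij}$ for each arc. For a set $S$ of arcs, let
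$$\mu(S)=\prod_{(i,j)\in S}x_{ij}z^{c_{ij}}.$$
A *configuration* consists of an $s$–$t$ path and any number of cycles, all pairwise node-disjoint. We apply $\mu$ to configurations and packings through their arc sets.

Merge $s$ and $t$ into one node $o$. Let $X$ be the matrix with entry $x_{ij}z^{c_{ij}}$ for each arc and entry 0 elsewhere. Let $J$ be the identity matrix with its $(o,o)$ entry changed to 0. For a packing $\pi$, let $B_\pi$ be $J-X$ without the rows and columns of the nodes of $\pi$. Summing over the packings of $H$, define
$$F=\sum_\pi\mu(\pi)\det B_\pi .$$

**LEMMA 3.1.** *If $d(H)=\infty$, then $F=0$. Otherwise the least exponent of $z$ in $F$ is $d(H)$.*

*Proof.* Let $|\Gamma|$ be the number of components of a configuration $\Gamma$, counting its path. Expanding over permutations shows that $\det B_\pi$ is the sum of $(-1)^{|\Gamma|}\mu(\Gamma)$ over the configurations $\Gamma$ that avoid $\pi$. Therefore $\mu(\pi)\det B_\pi$ is the sum of $(-1)^{|\Gamma|-|\pi|}\mu(\Gamma)$ over the configurations that include all cycles of $\pi$.

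The coefficient of $\mu(\Gamma)$ in $F$ is thus $(-1)^{|\Gamma|}\sum_\pi(-1)^{|\pi|}$, where $\pi$ ranges over all sets of negative cycles of $\Gamma$. It is 0 if $\Gamma$ has a negative cycle, and $\pm1$ otherwise. Distinct configurations have distinct monomials. A configuration without negative cycles has length at least $d(H)$, and a shortest path by itself attains this length. ∎

**THEOREM 3.3.** *Suppose that the lengths are integers of absolute value at most $C$, where $C\ge1$. There is a randomized algorithm that, with probability at least $1-1/n$, lists all negative cycles and returns an MLDC within $(k+1)\Phi(nC)^{O(1)}$ time.*

*Proof.* Run General-MLDC with the following replacement for Shortest-Path. Substitute independent uniform integers from $\{1,\dots,n^{n+4}\}$ for the $x_{ij}$. Compute $F$, and return the least exponent of $z$, or $\infty$ if $F$ is zero. After the matrix entries are multiplied by $z^C$, each determinant is a polynomial of degree at most $2nC$. It can be found by interpolation in $(nC)^{O(1)}$ time.

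The coefficient of $z^{d(H)}$ is a nonzero polynomial of degree at most $n$ in the $x_{ij}$. By the Schwartz–Zippel lemma [15, 17], it vanishes with probability at most $n/n^{n+4}$. Distinct cycles define distinct nonidentity permutations of $V$, so $k+1\le n!$. An execution without errors therefore makes at most $(k+1)m\le n^{n+2}$ calls. The probability that a first error occurs is at most $1/n$. ∎

**3.2 An example.** Let $P$ be the path $s\to1\to2\to3\to4\to t$, with all lengths 0. Add a node 5, arcs $(2,5)$ and $(5,3)$ of length 1, and arcs $(4,5)$ and $(5,1)$ of length $-2$. The only other $s$–$t$ path has length 2, so $P$ is shortest.

The bad ears $2\to5\to1$ and $4\to5\to3$ share node 5 and have disjoint spans. Lemma 2.2 produces the bad ear $4\to5\to1$, whose span is $[1,4]$. Here $k=3$, $\nu=1$ and $\Phi=4$. The pattern of Theorem 3.1 fixes $(1,2)$, $(2,3)$, $(3,4)$ and $(4,t)$, which leaves no cycle.

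The maximal span is needed. Using the span $[1,2]$ would fix only $(1,2)$ and $(2,3)$. The cycle $1\to2\to3\to4\to5\to1$, of length $-4$, would then remain.

## 4 Lower bounds.

Both lower bounds use one construction. Two routes are made to exclude each other by passing through a pair of nodes in opposite orders, as in the hardness proofs for negative cycles in [3, 9]. Each exclusion creates a negative cycle. To keep $\nu$ small, we route all the negative cycles belonging to one variable through a single arc. The gadget that does this is in the spirit of the switch of [6].

**4.1 Tests.** Consider variables $x_1,\dots,x_r$ with values in $\{1,\dots,N\}$, where $N\ge2$. A *test* is an acyclic directed graph with a designated source, which has no entering arc, and a designated sink, which has no leaving arc. Some arcs carry a label $(i,a)$, and each label occurs at most twice in the test. An assignment $x$ *passes* the test if some path from source to sink avoids all labels $(i,x_i)$.

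We subdivide each arc into three and place its label, if any, on the middle arc. The labeled arcs are then node-disjoint. Each is the only arc of the test that leaves its tail, and the only one that enters its head.

We use two kinds of tests, each of size $O(rN)$. Let $b_i$ be a function from values to $\{0,1\}$, for $i=1,\dots,r$.

*Disjunction.* Join the source to the sink by $r$ parallel paths. The $i$-th path carries the labels $(i,a)$ with $b_i(a)=0$. Then $x$ passes if and only if $b_i(x_i)=1$ for some $i$.

*Parity.* Take nodes $[i,\alpha]$ for $0\le i\le r$ and $\alpha\in\{0,1\}$. For $i\ge1$ and bits $\alpha,\beta$, join $[i-1,\alpha]$ to $[i,\alpha+\beta \bmod 2]$ by a path carrying the labels $(i,a)$ with $b_i(a)\ne\beta$. The source is $[0,0]$ and the sink is $[r,0]$. Then $x$ passes if and only if $\sum_i b_i(x_i)$ is even.

**4.2 The network.** We are given tests $T_1,\dots,T_d$ and integers $M\ge1$ and $1\le g\le d$. Put $D=10d$. We first build one *block*. It has nodes $s_0,\dots,s_r$, followed by the tests joined in series. The source of $T_1$ is $s_r$, and we call the sink of $T_d$ node $t$. All test arcs have length 0.

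Each variable $x_i$ has a *selector*, defined from a rooted tree with leaves $1,\dots,N$ in which every internal vertex has two children. For each tree vertex $\omega$, create nodes $u_\omega$ and $v_\omega$. For each non-root vertex $\lambda$, also create a node $y_\lambda$. If $\lambda$ has parent $\omega$ and sibling $\lambda'$, add the arcs
$$u_\lambda\to y_\lambda\to u_\omega,\qquad v_\omega\to y_{\lambda'}\to v_\lambda ,$$
all of length 0. For the root $\rho$, add the *root arc* $(u_\rho,v_\rho)$ of length $-D$.

Let $Q_\rho$ be the root arc. Recursively, let $Q_\lambda$ be the path $u_\lambda,y_\lambda,Q_\omega,y_{\lambda'},v_\lambda$.

For a value $a$ of $x_i$, let $(v^1,u^1),\dots,(v^e,u^e)$ be the arcs labeled $(i,a)$, in the order of their tests. Thus $e\le2d$. Set $(u^0,v^0)=(u_a,v_a)$ and $(u^{e+1},v^{e+1})=(s_{i-1},s_i)$. For $j=0,\dots,e$, add the *links* $(u^{j+1},u^j)$ and $(v^j,v^{j+1})$.

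The links with $j=0$ or $j=e$ are *end links*, and they have length $d$. Any other link has its ends in tests $T_l$ and $T_{l'}$ for some $l\le l'$. We say that it *covers* $T_l,\dots,T_{l'}$, and we give it length $l'-l+1$. The links of $(i,a)$ have total length at most $4d+2(d+2d)=D$. We lengthen one end link to make the total exactly $D$. Then the *route*
$$X_{i,a}:\quad s_{i-1},u^e,\dots,u^1,\;Q_a,\;v^1,\dots,v^e,s_i$$
has length 0.

The network consists of $M$ copies of the block in series, with node $t$ of each copy identified with node $s_0$ of the next. A *return arc* of length $-Mg$ joins the last $t$ to the first $s_0$. There are $Mr+1$ negative arcs, and all lengths are integers of absolute value $O(n)$. With the tests of Section 4.1, $n=O(MrNd)$.

We call two kinds of cycles *local*. The first consists of $Q_\omega$ and the node $y_\lambda$ for a child $\lambda$ of $\omega$. The second consists of $X_{i,a}[u^j,v^j]$ and the labeled arc $(v^j,u^j)$, for some $1\le j\le e$. A local cycle has length in $[-D,0)$ and contains exactly one root arc. Each root arc lies on fewer than $2N(d+1)$ local cycles.

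**LEMMA 4.1.** *A cycle $W$ that contains the root arc of $x_i$ in some block either is local or contains a route $X_{i,a}$ of that block.*

*Proof.* Suppose that $W$ is not local and contains $Q_\omega$, where $\omega$ is internal. The predecessor of $u_\omega$ on $W$ is $y_\lambda$ for a child $\lambda$ of $\omega$. The successor of $v_\omega$ is not $y_\lambda$, since $W$ is not local. It is therefore $y_{\lambda'}$.

The only arcs entering $y_\lambda$ come from $v_\omega$ and $u_\lambda$, so its predecessor on $W$ is $u_\lambda$. The only arcs leaving $y_{\lambda'}$ go to $u_\omega$ and $v_\lambda$, so its successor is $v_\lambda$. Thus $W$ contains $Q_\lambda$. By induction from the root, $W$ contains $Q_a$ for a leaf $a$.

The only arc entering $u^0$ and the only arc leaving $v^0$ are links, so $W$ contains $X_{i,a}[u^1,v^1]$. Suppose that it contains $X_{i,a}[u^j,v^j]$, where $1\le j\le e$. Since $W$ is not local, it does not use $(v^j,u^j)$. The only other arc entering $u^j$ and the only other arc leaving $v^j$ are links. Hence $W$ contains $X_{i,a}[u^{j+1},v^{j+1}]$. By induction, it contains the whole route. ∎

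**LEMMA 4.2.** *If some assignment passes every test, then the return arc lies on a cycle of length $-Mg$. If every assignment fails at least $g$ tests, then all negative cycles are local. In the latter case, $k\le2MrN(d+1)$ and $\Phi\le(2N(d+1))^{Mr}$.*

*Proof.* Suppose that $x$ passes every test. In each block, follow the routes $X_{i,x_i}$ and then cross the tests by paths avoiding the labels $(i,x_i)$. These paths also avoid the ends of the arcs with those labels. With the return arc, we obtain a cycle of length $-Mg$.

Now suppose that every assignment fails at least $g$ tests, and let $W$ be a cycle that is not local. Call a link of $W$ *stray* if it does not belong to a route contained in $W$. Routes have length 0. By Lemma 4.1, $c(W)$ is therefore the total length of the stray links, minus $Mg$ if $W$ uses the return arc. We may assume that it does. Then $W$ crosses each block from $s_0$ to $t$, and it suffices to find stray links of total length at least $g$ in each block.

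A stray end link has length at least $d\ge g$, so assume that the block has none. Every arc leaving $s_0,\dots,s_{r-1}$ is an end link. Thus $W$ begins the block with routes $X_{1,x_1},\dots,X_{r,x_r}$, for some assignment $x$.

Let $Z$ be the rest of its path through the block, from $s_r$ to $t$. All root arcs of the block have been used, so every link of $Z$ is stray. Selectors can be entered only by end links. Hence $Z$ consists of test arcs and of links that are not end links. It avoids the arcs labeled $(i,x_i)$, whose ends lie on the routes.

Suppose that no link of $Z$ covers $T_l$. Then no link of $Z$ has an end in $T_l$ or jumps over $T_l$. So $Z$ contains a path of $T_l$ from source to sink, and $x$ passes $T_l$. The links of $Z$ therefore cover all tests that $x$ fails, and their total length is at least $g$.

The bounds on $k$ and $\Phi$ follow from the count of local cycles, since a packing has at most one cycle through each root arc. ∎

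**4.3 Results.** By the sparsification lemma [8], the ETH implies that for some $\eta>0$, 3-SAT with $h$ clauses cannot be solved in $O(2^{\eta h})$ time. The SETH [7] implies that for no $\varepsilon>0$ can CNF-SAT with $h$ variables and $d$ clauses be solved in $2^{(1-\varepsilon)h}d^{O(1)}$ time. Each theorem below also applies to bounded error randomized algorithms if its hypothesis is assumed for them. We split formulas into groups as in Pătraşcu and Williams [13].

**THEOREM 4.1.** *Assume the ETH. There is a $\delta>0$ such that, for every fixed $q\ge82$, no algorithm finds an MLDC in $O((n+k)^{\delta q})$ time on all networks with $\nu\le q$. This holds even for networks with at most $q$ negative arcs and integer lengths of absolute value $O(n)$.*

*Proof.* Let $M=41$ and $r=\lfloor(q-1)/41\rfloor$. Then $Mr+1\le q$ and $r\ge q/82$.

Split the $h$ clauses of a 3-CNF formula into $r$ groups of at most $\lceil h/r\rceil$ clauses. The values of $x_i$ are the truth assignments to the Boolean variables of group $i$ that satisfy that group. We may assume that each group has one. By repeating values, we give each $x_i$ exactly $N=8^{\lceil h/r\rceil}$ values.

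For each Boolean variable and each pair of groups containing it, record the sum modulo 2 of its two truth values. This gives a binary vector $\psi(x)=\sum_i\psi_i(x_i)$ of length $\ell=O(h)$. We append a zero if necessary so that $\ell\ge1$. The formula is satisfiable if and only if $\psi(x)=0$ for some $x$.

We next encode $\psi(x)$ by the construction of Alon et al. [2]. Choose $b$ with $2\ell\le2^b<4\ell$, and regard $\psi(x)$ as the coefficient vector of a polynomial $f_x$ of degree less than $\ell$. For each $\alpha\in GF(2^b)$ and each $GF(2)$-linear map $L:GF(2^b)\to GF(2)$, impose the condition $L(f_x(\alpha))=0$. This condition is linear in $\psi(x)$, so it is a parity test. There are $d=4^b=O(h^2)$ tests.

If $\psi(x)=0$, then $x$ passes all the tests. Otherwise $f_x(\alpha)\ne0$ for at least half of the $\alpha$, and for each such $\alpha$ half of the maps $L$ give the value 1. So $x$ fails at least $g=d/4$ tests.

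Build the network of Section 4.2, and apply Lemma 4.2. If the formula is satisfiable, the MLDC has length at most $-41d/4<-D$. If it is not, the MLDC has length at least $-D$, and $n+k=O(Nh^2)$.

Run the supposed algorithm for the number of steps guaranteed in the second case. This number is
$$O\big((Nh^2)^{\delta q}\big)\le2^{246\,\delta h}\,h^{O(1)}.$$
The formula is unsatisfiable exactly when the algorithm stops within this limit and returns a cycle of length at least $-D$. For $\delta=\eta/247$, this contradicts the ETH. ∎

**THEOREM 4.2.** *Assume the SETH. For no constants $0<\varepsilon<1$ and $\gamma>0$ can the negative cycles be listed in $O(\Phi^{1-\varepsilon}(n+k)^\gamma)$ time, even for integer lengths of absolute value $O(n)$.*

*Proof.* Fix an integer $r\ge2\gamma/\varepsilon$. Given a CNF formula with $d$ clauses, add unused variables so that the number $h$ of variables is divisible by $r$. Split them into $r$ equal groups. The values of $x_i$ are the $N=2^{h/r}$ truth assignments to group $i$. For each clause, form a disjunction test in which $b_i(a)=1$ exactly when $a$ satisfies the clause. Build the network with $M=g=1$.

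If the formula is satisfiable, the return arc lies on a negative cycle. If it is not, then by Lemma 4.2 the return arc lies on no negative cycle, $n+k=O(Nd)$, and $\Phi\le(2N(d+1))^r$. In that case the supposed algorithm stops within
$$N^{(1-\varepsilon)r+\gamma}d^{O(1)}\le2^{(1-\varepsilon/2)h}d^{O(1)}$$
steps. Thus the formula is unsatisfiable exactly when the algorithm stops within this limit without listing a cycle through the return arc. This contradicts the SETH. ∎

## 5 Conclusions.

For real lengths and fixed $\nu$, we showed that the MLDC can be found, and all negative cycles listed, in time polynomial in $n$ and $k$. The problem is NP-hard for $\nu\le2$ when the time may not depend on $k$. Under the ETH, the degree of the polynomial must grow linearly with $\nu$.

Two questions remain. We do not know whether a deterministic algorithm for real lengths can run in time polynomial in $n$ and $\Phi$, without the factor $(nm)^\nu$. Also, Theorem 4.2 concerns listing, and we do not know whether the MLDC alone can be found with a smaller power of $\Phi$.
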